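\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\divergence}{div}

\title[A graph Laplacian consistent for every measure]{A graph Laplacian whose spectrum is consistent for every sampling measure on $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{spectral clustering, graph Laplacian, universal consistency, Gamma-convergence, singular measure, Cheeger energy}

\begin{document}

\begin{abstract}
We show that a suitably normalized graph Laplacian on $n$ independent samples has a continuum limit for every probability measure $\nu$ on $\R^d$. No density, manifold structure, moment bound or Poincar\'e inequality is assumed. The weights come from a non-increasing radial kernel with finite second moment, at a length scale $\veps_n\to0$. They are normalized by a regularized degree which is evaluated between the data points. If $n\veps_n^{d+2}/\log n\to\infty$ and the regularization lies in a range independent of $\nu$, then each rescaled eigenvalue converges almost surely to the corresponding min-max value of the Laplacian of $\nu$. Below the essential spectrum, eigenvectors and spectral clusters converge along subsequences. For $d\ge2$ and edges of length $O(\veps_n)$, the exponent $d+2$ is optimal for the underlying $\Gamma$-convergence. If small balls centered in the support have mass at least $cr^m$, the same conclusions hold without regularization when $n\veps_n^m/\log n\to\infty$. We also prove consistency of the classical unnormalized and random walk Laplacians for every Ahlfors regular rectifiable measure with discrete spectrum.
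\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering partitions a data set in three steps. Nearby points are joined by weighted edges, the data are embedded using the first eigenvectors of a graph Laplacian, and $k$-means is applied to the embedded points. When the data are drawn from a measure $\nu$, one would like the output to approach a partition determined by $\nu$, as the sample grows and the length scale $\veps$ of the graph shrinks. Since $\nu$ is unknown, a guarantee should ask as little of it as possible. Nearest neighbor regression in $\R^d$ is consistent for every distribution of the covariates \cite{Stone}, and $k$-means needs little more than a second moment \cite{Pollard}. For graph Laplacians with $\veps\to0$ we know of no comparable result.

For fixed $\veps$, von Luxburg, Belkin and Bousquet \cite{vLBB} proved consistency for general measures on compact spaces. Their limit is an integral operator which depends on the kernel and on $\veps$. Limits as $\veps\to0$ have required geometric hypotheses, starting with the work of Belkin and Niyogi \cite{BN} on manifolds. Garc\'ia Trillos and Slep\v{c}ev \cite{GTS} used $\Gamma$-convergence to obtain the convergence of eigenvalues, eigenvectors and clusters at almost optimal length scales. They assume that $\nu$ has a continuous density, bounded above and below, on a bounded Lipschitz domain. Later work gave rates of convergence on manifolds and on regular domains \cite{GGHS,CGT,AV}.

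Less is known outside these settings. Bungert and Slep\v{c}ev \cite{BS} treat intersecting manifolds of different dimensions, and de Kergorlay \cite{dK} studies the connectivity obstruction for unbounded supports. On metric measure spaces, Burago, Ivanov and Kurylev \cite{BIK2} and Divol \cite{Divol} prove stability of the spectrum at a given length scale. G\'orny \cite{Gorny} finds limits of nonlocal energies on doubling spaces with a Poincar\'e inequality and Euclidean tangents.

Two tools of \cite{GTS}, the $TL^2$ topology and the stability of $k$-means, need no regularity of $\nu$. This suggests asking whether the whole theory can be freed from assumptions on the measure. The limits found in \cite{GTS} involve the square of the density, which has no meaning for a general measure, so the normalization has to change. We show that after one such change \emph{the eigenvalues converge for every probability measure on $\R^d$}, with parameters that do not depend on the measure. Eigenvectors and clusters converge along subsequences whenever the relevant eigenvalues lie below the essential spectrum (Theorem \ref{thm:main}). We determine, up to logarithms, the smallest length scale at which the graph energies can converge for all measures (Theorems \ref{thm:gamma} and \ref{thm:sharp}). Finally, we extend the results of \cite{GTS} on the unnormalized and random walk Laplacians to a class of singular measures (Theorem \ref{thm:classical}).

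\subsection{Description of the graph and of the algorithm}

Let $\nu$ be a Borel probability measure on $\R^d$, $d\geq1$. Let $x_1,x_2,\dots$ be independent samples from $\nu$, and let $\nu_n=\frac1n\sum_{i\le n}\delta_{x_i}$. We write $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$. The kernel is $\eta(z)=\bm\eta(|z|)$, and we assume throughout:
\begin{itemize}
\item[\textbf{(K1)}] $\bm\eta:[0,\infty)\to[0,\infty)$ is non-increasing.
\item[\textbf{(K2)}] $\int_{\R^d}\eta=1$ and $\sigma_\eta:=\int_{\R^d}\eta(z)z_1^2\,dz<\infty$.
\end{itemize}
Up to a constant factor this includes all kernels of \cite{GTS}, in particular the Gaussian and the indicator function of a ball.

Put $\eta_\veps(z)=\veps^{-d}\eta(z/\veps)$. The degree of a point $z\in\R^d$, not necessarily a data point, is $\mathcal D(z)=\sum_{l\le n}\eta_\veps(z-x_l)$. Given a regularization parameter $\tau\ge0$, define
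\begin{equation}\label{weights}
W_{ij}=\int_{\R^d}\frac{\eta_\veps(z-x_i)\,\eta_\veps(z-x_j)}{\mathcal D(z)+\tau\veps^{-d}}\,dz,
\qquad \cL_n=I-W,
\end{equation}
with the convention $0/0=0$. The matrix $W$ is symmetric and positive semidefinite, with nonnegative entries and row sums at most one. We denote the eigenvalues of $\cL_n$ by $0\le\lambda_1^{(n)}\le\dots\le\lambda^{(n)}_n\le1$.

For $\tau=0$ the row sums equal one, so $\cL_n$ is both the unnormalized and the normalized Laplacian of the weights $W$. In that case $W_{ij}$ is the probability that Bayes' rule attributes a noisy copy of $x_i$ to $x_j$. If $\eta$ is a multiple of the indicator of the unit ball, the graph is the random geometric graph of radius $2\veps$, with reweighted edges.

The ingredients of \eqref{weights} are familiar. For $\tau=0$ it is the normalization used for hypergraphs \cite{ZHS} and anchor graphs \cite{LHC}, with one hyperedge or anchor at each $z\in\R^d$. Adding a constant to the degree is the regularization of \cite{CCT,QR}.

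\medskip
\noindent\textbf{Algorithm 1.} Given the data, $k$, $\veps$ and $\tau$:
\begin{itemize}
\item[-] Find eigenvectors $u_1^n,\dots,u_k^n$ of $\cL_n$ for $\lambda_1^{(n)},\dots,\lambda_k^{(n)}$, orthonormal in $L^2(\nu_n)$. Set $U_n=(u_1^n,\dots,u_k^n)$.
\item[-] Find $z_1,\dots,z_k\in\R^k$ minimizing $\int\min_j|U_n-z_j|^2\,d\nu_n$.
\item[-] Put $x_i$ in the cluster $C_j^n$ if $z_j$ is the center nearest to $U_n(x_i)$, breaking ties arbitrarily.
\end{itemize}
\medskip

If $\nu$ has atoms, data points may repeat. The range of $W$ consists of vectors that agree on repeated points. Hence every eigenvector of $\cL_n$ with eigenvalue less than one is an element of $L^2(\nu_n)$, and only these will occur below.

\subsection{Description of the continuum problem}

Let $\cC=C_c^\infty(\R^d)$. The \emph{Dirichlet energy of $\nu$} is the functional on $L^2(\nu)$ given by
\begin{equation}\label{Gnu}
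G_\nu(u)=\inf\Big\{\liminf_{l\to\infty}\int|\nabla g_l|^2\,d\nu\ :\ g_l\in\cC,\ g_l\to u\text{ in }L^2(\nu)\Big\}.
\end{equation}
This is the energy of Bouchitt\'e, Buttazzo and Seppecher \cite{BBS}. It agrees with the Cheeger energy of $(\R^d,|\cdot|,\nu)$; see \cite{LPR}. It is a closed, densely defined quadratic form, and we call its self-adjoint operator $\cL_\nu$ the \emph{Laplacian of $\nu$}. If $\nu$ has a smooth positive density $\rho$ on a compact smooth domain or submanifold, then $\cL_\nu u=-\rho^{-1}\divergence(\rho\nabla u)$, with Neumann boundary conditions.

The min-max values of $\cL_\nu$ are
\begin{equation}\label{minmax}
\lambda_k=\inf_{\substack{S\subset L^2(\nu)\\ \dim S=k}}\ \sup_{u\in S,\ \|u\|_\nu=1}G_\nu(u),
\qquad \lambda_\infty=\lim_{k\to\infty}\lambda_k,
\end{equation}
where $\inf\emptyset=\infty$. Thus $\lambda_1=0$, and $1/\lambda_2$ is the Poincar\'e constant of $\nu$. By the min-max theorem \cite[Section XIII.1]{RS}, $\lambda_\infty$ is the bottom of the essential spectrum, and the values $\lambda_k<\lambda_\infty$ list the eigenvalues below it with multiplicity. We say that $\nu$ has \emph{discrete spectrum} if $\lambda_\infty=\infty$.

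Suppose that $\lambda_k<\lambda_\infty$, which holds in particular if $\lambda_k<\lambda_{k+1}$. Choose orthonormal eigenfunctions $U=(u_1,\dots,u_k)$ for $\lambda_1,\dots,\lambda_k$, and perform the last two steps of Algorithm 1 with $(\nu,U)$ in place of $(\nu_n,U_n)$. Any resulting partition $C_1,\dots,C_k$ is called a \emph{spectral clustering of $\nu$}.

\subsection{Comparing discrete and continuum functions}

We use the $TL^2$ distance of \cite{GTS0,GTS}. We truncate the spatial cost, so that no moments are needed:
\[
d_{TL^2}\big((\nu,u),(\nu_n,u_n)\big)^2=\inf_\pi\iint\Big(\min\{|x-y|,1\}^2+|u(x)-u_n(y)|^2\Big)\,d\pi(x,y).
\]
The infimum is over couplings $\pi$ of $\nu$ and $\nu_n$. On bounded sets the truncation does not change the topology.

Functionals $F_n$ on $L^2(\nu_n)$ are said to \emph{$\Gamma$-converge} to a functional $F$ on $L^2(\nu)$ if two conditions hold. First, $\liminf F_n(u_n)\ge F(u)$ whenever $u_n\to u$ in $TL^2$. Second, every $u$ is the $TL^2$ limit of some $u_n$ with $\limsup F_n(u_n)\le F(u)$. The functionals have the \emph{compactness property} if every sequence with $\|u_n\|_{\nu_n}$ and $F_n(u_n)$ bounded is precompact in $TL^2$.

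\subsection{Convergence of eigenvalues, eigenvectors and clusters: arbitrary measures}

From now on $\veps=\veps_n\to0$ and $\tau=\tau_n$ are deterministic sequences, and $a_n\ll b_n$ means $a_n/b_n\to0$. We consider two regimes.
\begin{itemize}
\item[\textbf{(A)}] The measure $\nu$ is arbitrary, and $\log n\ll\tau_n\ll n\veps_n^{d+2}$.
\item[\textbf{(B)}] There are $c,m>0$ with $\nu(B(x,r))\ge cr^m$ for all $x\in\supp\nu$ and $0<r\le1$. Moreover $\tau_n=0$ and $\log n\ll n\veps_n^m$.
\end{itemize}
For example, $\veps_n=n^{-1/(d+3)}$ and $\tau_n=(\log n)^2$ satisfy (A).

\begin{theorem}[Convergence of the spectrum]\label{thm:main}
Let $\nu$ be a Borel probability measure on $\R^d$, let $\eta$ satisfy (K1)--(K2), and assume (A) or (B). Almost surely the following hold.
\begin{enumerate}
\item Eigenvalues. For every $k\in\N$,
\[
\lim_{n\to\infty}\frac{\lambda_k^{(n)}}{\veps_n^2}=\sigma_\eta\lambda_k .
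\]
\item Resolvents. If $h_n\to h$ in $TL^2$, then
\[
(I+\veps_n^{-2}\cL_n)^{-1}h_n\to(I+\sigma_\eta\cL_\nu)^{-1}h\quad\text{in }TL^2.
\]
\item Eigenvectors. If $\lambda_k<\lambda_\infty$, the tuples $(u_1^n,\dots,u_k^n)$ of Algorithm 1 are precompact in $TL^2$. Each limit point is an orthonormal system of eigenfunctions of $\cL_\nu$ with eigenvalues $\lambda_1,\dots,\lambda_k$.
\item Clusters. If $\lambda_k<\lambda_\infty$, the tuples $(\nu_n|_{C_1^n},\dots,\nu_n|_{C_k^n})$ are precompact for weak convergence. Each limit point equals $(\nu|_{C_1},\dots,\nu|_{C_k})$ for a spectral clustering $C_1,\dots,C_k$ of $\nu$.
\end{enumerate}
\end{theorem}

When the spectral clustering of $\nu$ is unique, statement (4) gives convergence of the whole sequence, up to labels. The next proposition shows that (3) and (4) apply to many singular measures.

\begin{proposition}\label{prop:examples}
Let $\nu$ be a finite mixture of measures of the form $F_\sharp\gamma$. Here $F:\R^q\to\R^d$ is Lipschitz, $\gamma$ is the standard Gaussian or the uniform measure on $[0,1]^q$, and $q$, $F$, $\gamma$ may vary between components. Then $\nu$ has discrete spectrum.
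\end{proposition}

This class contains Gaussian mixtures with arbitrary, possibly degenerate, covariances. It also contains mixtures of Lipschitz pieces of different dimensions that meet in any way, and the output law of any ReLU network with Gaussian input.

The proof of Theorem \ref{thm:main} goes through the graph energies
\[
G_n(u)=\veps_n^{-2}\langle\cL_nu,u\rangle_{\nu_n}.
\]
For $\tau_n=0$ these equal $\frac1{2n\veps_n^2}\sum_{i,j}W_{ij}(u(x_i)-u(x_j))^2$.

\begin{theorem}[$\Gamma$-convergence of the energies]\label{thm:gamma}
Let $\eta$ satisfy (K1)--(K2).
\begin{enumerate}
\item Under (A) or (B), almost surely $G_n$ $\Gamma$-converges to $\sigma_\eta G_\nu$. If $\nu$ has discrete spectrum, the compactness property holds as well.
\item The almost sure $\Gamma$-convergence also holds for every $\nu$ when $\tau_n=0$ and $\log n\ll n\veps_n^{d+2}$.
\end{enumerate}
\end{theorem}

The length scale in (2) is optimal up to logarithms, whichever weights are put on the edges.

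\begin{theorem}[Optimality of the exponent $d+2$]\label{thm:sharp}
Let $d\ge2$ and suppose that $\liminf_{n}n\veps_n^{d+2}(\log n)^2=0$. There are a probability measure $\nu$, with bounded density and bounded support, and a half-space $H$ with the following properties.
\begin{enumerate}
\item $G_\nu(\mathbf 1_H)=\infty$.
\item Join the sample points at distance at most $\veps_n$. Almost surely, along a subsequence, $\mathbf 1_H$ is the $TL^2$ limit of indicator functions of unions of connected components of this graph.
\end{enumerate}
Hence no energies $\sum_{i,j}w^n_{ij}(u(x_i)-u(x_j))^2$, with $w^n_{ij}=0$ for $|x_i-x_j|>\veps_n$, can $\Gamma$-converge to a positive multiple of $G_\nu$.
\end{theorem}

\subsection{Convergence of eigenvalues, eigenvectors and clusters: the classical Laplacians}

Let $K_{ij}=\eta((x_i-x_j)/\veps_n)$, and let $D$ be the diagonal matrix of row sums of $K$. The classical Laplacians are $L=D-K$ and $N^{rw}=D^{-1}L$. Their limits depend on a density, so some structure is needed.

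Let $1\le m\le d$ be an integer. We call $\nu$ \emph{Ahlfors regular and $m$-rectifiable} if $\nu=\rho\,\cH^m|_M$ for a countably $m$-rectifiable set $M$, and if there are $c,C>0$ with
\[
cr^m\le\nu(B(x,r))\le Cr^m\qquad(x\in\supp\nu,\ 0<r\le1).
\]
The density $\rho$ is then essentially bounded above and below, but it need not be continuous. Define $G_{\rho\nu}$ by \eqref{Gnu} with $\rho\nu$ in place of $\nu$. Put $\beta_m=\int_{\R^m}\bm\eta(|z|)\,dz$, $\sigma_m=\int_{\R^m}\bm\eta(|z|)z_1^2\,dz$, and
\[
E_n(u)=\frac1{n^2\veps_n^{m+2}}\sum_{i,j}K_{ij}(u(x_i)-u(x_j))^2,\qquad d_n(x_i)=\frac{D_{ii}}{n\veps_n^m}.
\]

\begin{theorem}[Classical Laplacians]\label{thm:classical}
Let $\nu$ be Ahlfors regular and $m$-rectifiable, let $\eta$ satisfy (K1)--(K2), and let $\log n\ll n\veps_n^m$. Almost surely $E_n$ $\Gamma$-converges to $\sigma_mG_{\rho\nu}$. If $\nu$ has discrete spectrum, then almost surely, for every $k$:
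\begin{enumerate}
\item The $k$-th eigenvalue of $2L/(n\veps_n^{m+2})$ converges to the $k$-th eigenvalue of the form $\sigma_mG_{\rho\nu}$ on $L^2(\nu)$.
\item The $k$-th eigenvalue of $2N^{rw}/\veps_n^2$ converges to the $k$-th eigenvalue of the form $\sigma_mG_{\rho\nu}$ on $L^2(\beta_m\rho\nu)$.
\item In both cases, statements (3) and (4) of Theorem \ref{thm:main} hold with the eigenfunctions of the limiting form. For $N^{rw}$, orthonormality refers to $d_n\nu_n$ and $\beta_m\rho\nu$.
\end{enumerate}
\end{theorem}

The setting of \cite{GTS} is the case where $m=d$, $M$ is a Lipschitz domain and $\rho$ is continuous. There $G_{\rho\nu}(u)=\int_M|\nabla u|^2\rho^2\,dx$.

\subsection{Discussion}

The limit in Theorem \ref{thm:main} depends on the kernel only through $\sigma_\eta$. In particular the same constant appears on parts of $\nu$ of different dimensions, and no dimension has to be estimated.

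Regime (B) reaches the connectivity scale. For a compactly supported kernel and the uniform measure on a cube, the graph is disconnected with high probability when $n\veps_n^d\ll\log n$ \cite{Penrose}. Theorem \ref{thm:sharp} shows that allowing all measures raises the critical length scale from about $n^{-1/d}$ to about $n^{-1/(d+2)}$.

In regime (A), one half of the eigenvalue estimate is uniform over all measures; see \eqref{onesided}. A small graph eigenvalue therefore certifies a small min-max value of $\nu$, at a sample size which does not depend on $\nu$.

The results have limits. We give no two-sided rates, and we assume that the integrals \eqref{weights} and the $k$-means minimizer are computed exactly. For some measures, such as the Cantor measure, $G_\nu$ vanishes identically. Theorem \ref{thm:main} then gives $\lambda_k^{(n)}=o(\veps_n^2)$, and makes no claim about clusters or about finer scalings.

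\subsection{Outline of the proof}

The weights \eqref{weights} are chosen so that $G_n(u)$ is the cost of the best approximation of $u$ by a function $v$ defined on all of $\R^d$; see \eqref{variational}. For an upper bound we take $v=u$, with $u$ smooth. For a lower bound we mollify $v$ with respect to \emph{Lebesgue} measure. The gradient of the result is bounded pointwise by the local cost, with the sharp constant. This bound does not involve $\nu$, so it can be integrated against any measure. The only probabilistic input is a comparison of $\nu$ and $\nu_n$ on small cells.

Several ideas come from earlier work. The mollifier whose gradient is a multiple of $z\eta(z)$ is due to Burago, Ivanov and Kurylev \cite{BIK}, and was extended to general kernels in \cite{GGHS}. Allowing a small relative error in the masses of cells follows \cite{CGT}. For Gaussian noise, the Markov chain $W$ with $\nu$ in place of $\nu_n$ and $\tau=0$ is the proximal sampler, and its spectral gap is related to the Poincar\'e constant in \cite{CCSW,KO}. Galerkin estimators of the spectrum of $\cL_\nu$, which use derivatives of a reproducing kernel instead of a graph, are studied in \cite{PV,PVB}. The passage from eigenvectors to clusters is that of \cite{GTS}.

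Section \ref{sec:prelim} collects preliminaries. Theorems \ref{thm:gamma} and \ref{thm:main} are proved in Section \ref{sec:main}, Theorem \ref{thm:classical} in Section \ref{sec:classical}, and Theorem \ref{thm:sharp} in Section \ref{sec:sharp}.

\section{Preliminaries}\label{sec:prelim}

Almost surely $\nu_n$ converges weakly to $\nu$. We always work on this event.

\subsection{Convergence in $TL^2$}

Couplings $\pi_n$ of $\nu$ and $\nu_n$ are called \emph{stagnating} if $\iint\min\{|x-y|,1\}^2d\pi_n\to0$. Such couplings exist by weak convergence.

\begin{lemma}\label{lem:TL}
For $u_n\in L^2(\nu_n)$ and $u\in L^2(\nu)$, the following are equivalent.
\begin{itemize}
\item[(i)] $u_n\to u$ in $TL^2$.
\item[(ii)] $\|u_n-g\|_{\nu_n}\to\|u-g\|_\nu$ for all $g\in\cC$.
\item[(iii)] $\iint|u(x)-u_n(y)|^2d\pi_n\to0$ for all stagnating couplings.
\end{itemize}
\end{lemma}

\begin{proof}
For $g\in\cC$ and stagnating $\pi_n$ we have $\|g(x)-g(y)\|_{\pi_n}\to0$. So (i) implies (ii) by the triangle inequality. If (ii) holds, then $\limsup\|u(x)-u_n(y)\|_{\pi_n}\le2\|u-g\|_\nu$. Since $\cC$ is dense in $L^2(\nu)$, this gives (iii). Clearly (iii) implies (i).
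\end{proof}

By (iii), linear combinations and inner products pass to $TL^2$ limits.

\subsection{The energy $G_\nu$ and its spectrum}\label{sec:energy}

Let $\cX$ be the closure of $\{(g,\nabla g):g\in\cC\}$ in $L^2(\nu)\times L^2(\nu;\R^d)$. As a closed subspace it is weakly closed, and so
\begin{equation}\label{GX}
G_\nu(u)=\min\{\|b\|_\nu^2:(u,b)\in\cX\},\qquad\min\emptyset=\infty.
\end{equation}
The minimizer $\nabla_\nu u$ is the admissible $b$ that is orthogonal to $\{b':(0,b')\in\cX\}$. Thus $\nabla_\nu$ is a closed, densely defined linear operator, and $G_\nu$ is a closed quadratic form. If $f$ is smooth, with $f$ and $\nabla f$ bounded, then multiplication by cutoff functions shows that $(f,\nabla f)\in\cX$.

Approximate the pairs $(u_j,\nabla_\nu u_j)$, for a basis $u_1,\dots,u_k$ of a subspace of finite energy, by pairs $(g_j,\nabla g_j)$. The two Gram matrices converge, so \eqref{minmax} becomes
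\begin{equation}\label{smoothminmax}
\lambda_k=\inf_S\ \max_{g\in S,\ \|g\|_\nu=1}\int|\nabla g|^2d\nu .
\end{equation}
Here $S$ ranges over the $k$-dimensional subspaces of $\cC$ on which $\|\cdot\|_\nu$ is a norm.

\begin{proof}[Proof of Proposition \ref{prop:examples}]
The spectrum is discrete if the domain of $G_\nu$ embeds compactly in $L^2(\nu)$. By \eqref{GX} it suffices to show that a sequence $g_l\in\cC$ with $\|g_l\|_\nu+\|\nabla g_l\|_\nu$ bounded is precompact in $L^2(\nu)$.

For each component $F_\sharp\gamma$ we have $|\nabla(g_l\circ F)|\le\operatorname{Lip}(F)\,|\nabla g_l|\circ F$ almost everywhere. So $g_l\circ F$ is bounded in $H^1(\gamma)$. This space embeds compactly in $L^2(\gamma)$, by the Hermite expansion or by Rellich's theorem. Hence a subsequence of $g_l$ is Cauchy in $L^2$ of each of the finitely many components, and therefore in $L^2(\nu)$.
\end{proof}

\subsection{Empirical masses of cells}

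\begin{lemma}\label{lem:cells}
Let $n\geq2$, and fix a countable Borel partition of a set of full $\nu$-measure. With probability at least $1-3n^{-2}$, all cells $Q$ satisfy
\[
|\nu_n(Q)-\nu(Q)|\le s\,\nu_n(Q)+\frac{12\log n}{sn}\qquad\text{for all }s\in(0,1].
\]
\end{lemma}

\begin{proof}
Call a cell heavy if its mass is at least $1/n$. Merge the other cells greedily into groups of mass in $[1/n,2/n)$, with at most one leftover group of mass at most $1/n$. In total there are at most $n+1$ heavy cells and groups.

Let $t=3\log n$. By Bernstein's inequality, outside an event of probability $2(n+1)e^{-t}\le3n^{-2}$, each of these sets $Q$ satisfies
\[
\Delta:=|\nu_n(Q)-\nu(Q)|\le\sqrt{2\nu(Q)t/n}+t/n .
\]
For a heavy cell this gives
\[
\Delta\le\frac s2\nu(Q)+\frac{2t}{sn}\le\frac s2\nu_n(Q)+\frac\Delta2+\frac{2t}{sn},
\]
which is the claim. For a group it shows that both masses are at most $4t/n$. The same then holds for each cell of the group.
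\end{proof}

\subsection{From embeddings to clusters}

We use two facts from \cite[Theorem 1.8 and Subsection 2.3]{GTS}. Let $\mu$ be a probability measure on $\R^k$ with finite second moment and at least $k$ points in its support.
\begin{itemize}
\item[-] If $\mu_n\to\mu$ in the quadratic Wasserstein distance, then optimal $k$-means centers for $\mu_n$ are precompact, and their limit points are optimal for $\mu$.
\item[-] For optimal centers of $\mu$, the set of points with more than one nearest center is $\mu$-null.
\end{itemize}

\begin{lemma}\label{lem:clusters}
Suppose that $U_n\to U=(u_1,\dots,u_k)$ componentwise in $TL^2$, and that $u_1,\dots,u_k$ are linearly independent in $L^2(\nu)$. Let $C_j^n$ be optimal $k$-means clusters for $(\nu_n,U_n)$. Along a subsequence, $\nu_n|_{C_j^n}\to\nu|_{C_j}$ weakly for every $j$, where the $C_j$ are optimal $k$-means clusters for $(\nu,U)$.
\end{lemma}

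\begin{proof}
By Lemma \ref{lem:TL}(iii), $(U_n)_\sharp\nu_n\to U_\sharp\nu$ in the Wasserstein distance. The support of the limit spans $\R^k$, so it has at least $k$ points. Pass to a subsequence along which the centers converge to optimal centers for $U_\sharp\nu$.

For $\nu$-almost every $x$, exactly one limiting center is nearest to $U(x)$. Hence, for stagnating $\pi_n$, the $\pi_n$-probability that $x$ and $y$ have different labels tends to zero. Testing against bounded Lipschitz functions gives the claim.
\end{proof}

\section{Convergence of the spectrum for arbitrary measures}\label{sec:main}

We write $\veps=\veps_n$, $\tau=\tau_n$ and $\sigma=\sigma_\eta$. For $u\in L^2(\nu_n)$ we have
\begin{equation}\label{variational}
G_n(u)=\min_v\Big\{\frac1{n\veps^2}\sum_{i=1}^n\int\eta_\veps(z-x_i)\big(v(z)-u(x_i)\big)^2dz+\frac{\tau}{n\veps^{d+2}}\int v^2\,dz\Big\}.
\end{equation}
The minimum is over measurable $v:\R^d\to\R$, and the last term is omitted when $\tau=0$. Indeed, minimizing at each $z$ gives the bounded function
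\begin{equation}\label{vu}
v_u(z)=\frac{\sum_i\eta_\veps(z-x_i)u(x_i)}{\mathcal D(z)+\tau\veps^{-d}},
\end{equation}
and the minimum value is $\frac1{n\veps^2}\big(\sum_iu(x_i)^2-\sum_{i,j}W_{ij}u(x_i)u(x_j)\big)$.

\subsection{An interpolation operator}

We first construct mollifiers. Let $r_*=\sup\{r:\bm\eta(r)>0\}\in(0,\infty]$. Average $\bm\eta(r+t)$ over small $t>0$ against a smooth density, and multiply by a cutoff with compact support in $(0,r_*)$. This produces smooth radial functions $\tilde\eta$ with $0\le\tilde\eta\le\eta$, which can be chosen to approach $\eta$ at almost every radius. For such a function set
\begin{equation}\label{Phi}
\Phi(\zeta)=\int_{|\zeta|}^\infty r\,\tilde{\bm\eta}(r)\,dr,\qquad\text{so that}\qquad\nabla\Phi(\zeta)=-\zeta\,\tilde\eta(\zeta).
\end{equation}
Then $\Phi\in\cC$, and $\eta$ is bounded below by a positive constant on a neighborhood of $\supp\Phi$.

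\begin{lemma}\label{lem:pointwise}
For each $\theta>0$ there are $\phi\in\cC$ and $A\ge1$, depending only on $\eta$ and $\theta$, with the following property. For bounded measurable $v$, let $f(x)=\int v(x+\veps\zeta)\phi(\zeta)\,d\zeta$. For $y\in\R^d$ and $a\in\R$, let
\[
e(y,a)=\veps^{-2}\int\eta_\veps(z-y)(v(z)-a)^2dz .
\]
Then, whenever $|x-y|\le\veps/A$,
\begin{equation}\label{pointwise}
\sigma|\nabla f(x)|^2\le(1+\theta)\,e(y,a),\qquad|f(x)-a|^2\le A\veps^2e(y,a).
\end{equation}
Moreover, for all $x$,
\begin{equation}\label{crude}
f(x)^2+\veps^2|\nabla f(x)|^2\le A\veps^{-d}\int_{B(x,A\veps)}v^2\,dz .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\tilde\eta$ with $\tilde\sigma:=\int\tilde\eta\,\zeta_1^2\,d\zeta>\sigma/(1+\theta)$, and let $\phi=\Phi/\tilde\sigma$. Integration by parts gives $\int\phi=-\int\zeta_1\partial_1\phi=1$. For a unit vector $\xi$,
\[
\int\frac{(\xi\cdot\nabla\phi)^2}{\eta}\,d\zeta\le\frac1{\tilde\sigma^2}\int(\xi\cdot\zeta)^2\tilde\eta\,d\zeta=\frac1{\tilde\sigma}<\frac{1+\theta}{\sigma}.
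\]
Since $\eta$ is bounded below near $\supp\phi$, we can take $A$ so large that for all $|h|\le1/A$ and all unit $\xi$,
\[
\int\frac{(\xi\cdot\nabla\phi(\zeta-h))^2}{\eta(\zeta)}\,d\zeta\le\frac{1+\theta}\sigma,\qquad\int\frac{\phi(\zeta-h)^2}{\eta(\zeta)}\,d\zeta\le A .
\]
With $h=(x-y)/\veps$ we have
\begin{align*}
f(x)-a&=\int\big(v(y+\veps\zeta)-a\big)\phi(\zeta-h)\,d\zeta,\\
\nabla f(x)&=-\frac1\veps\int\big(v(y+\veps\zeta)-a\big)\nabla\phi(\zeta-h)\,d\zeta .
\end{align*}
The Cauchy--Schwarz inequality with weight $\eta$ gives \eqref{pointwise}. Now enlarge $A$ so that $\supp\phi\subset B(0,A)$ and $\int(\phi^2+|\nabla\phi|^2)\le A$. The same formulas with $y=x$ and $a=0$ give \eqref{crude}.
\end{proof}

\begin{proposition}\label{prop:interp}
Assume (A) or (B). There are linear maps $I_n:L^2(\nu_n)\to L^2(\nu)$, deterministic numbers $r_n\to0$ with $r_n\geq\veps_n$, and $n_0\in\N$ such that the following holds. For $n\ge n_0$, with probability at least $1-3n^{-2}$, all $u\in L^2(\nu_n)$ and $g\in\cC$ satisfy
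\begin{gather}
\sigma G_\nu(I_nu)\le(1+r_n)\,G_n(u),\label{Ienergy}\\
\big|\,\|I_nu-g\|_\nu-\|u-g\|_{\nu_n}\big|\le r_n\big(\|u\|_{\nu_n}+G_n(u)^{1/2}+C_g\big).\label{Inorm}
\end{gather}
Here $C_g$ depends only on $g$, and vanishes for $g=0$. Under (A), neither $r_n$ nor $n_0$ depends on $\nu$.
\end{proposition}

\begin{proof}
\textbf{Step 1: parameters.} Let $\kappa_n=\log n/\tau_n$ under (A), and $\kappa_n=\log n/(n\veps_n^m)$ under (B). In both cases $\kappa_n\to0$. Apply Lemma \ref{lem:pointwise} with $\theta=\theta_n$, where $\theta_n\to0$ so slowly that the constants $A=A_n$ satisfy
\begin{equation}\label{slow}
A_n^p(\kappa_n+\veps_n)\to0\qquad\text{for every }p>0 .
\end{equation}
The lemma remains true when $A$ is increased, so we may also arrange that $A_n\to\infty$. Let $I_nu=f$ be the function given by the lemma for $v=v_u$. It is smooth and bounded, with bounded gradient, so $G_\nu(f)\le\int|\nabla f|^2d\nu$. Below, $n$ is large, and $C$ depends only on $d$, $\eta$ and, under (B), on $c$ and $m$.

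\textbf{Step 2: cells.} We find a partition into cells of diameter at most $\veps/A$ such that, with probability at least $1-3n^{-2}$, every cell satisfies
\begin{equation}\label{masses}
|\nu_n(Q)-\nu(Q)|\le s_n\Big(\nu_n(Q)+\frac\tau n\Big),\qquad\text{where }A_n^ps_n\to0\text{ for all }p.
\end{equation}
Under (A), take a grid of cubes of diameter $\veps/A$. Lemma \ref{lem:cells} with $s=\sqrt{\kappa_n}$ gives \eqref{masses} with $s_n=12\sqrt{\kappa_n}$.

Under (B), partition $\supp\nu$ into the Voronoi cells of a maximal $\veps/(2A)$-separated subset. Each cell has mass at least $c(\veps/4A)^m$. So the same choice of $s$ gives
\[
|\nu_n(Q)-\nu(Q)|\le\sqrt{\kappa_n}\,\nu_n(Q)+CA^m\sqrt{\kappa_n}\,\nu(Q).
\]
By \eqref{slow}, this implies \eqref{masses} with $s_n=CA^m\sqrt{\kappa_n}$, for a larger $C$.

\textbf{Step 3: energy.} Let $\Gamma_Q$ and $M_Q$ be the suprema of $|\nabla f|^2$ and of $f^2+\veps^2|\nabla f|^2$, respectively, over the convex hull of $Q$. For each $x_i\in Q$, \eqref{pointwise} gives $\sigma\Gamma_Q\le(1+\theta_n)e(x_i,u(x_i))$. Sum this over $i$, and do the same with the second inequality in \eqref{pointwise}. By \eqref{variational},
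\begin{equation}\label{sum1}
\sigma\sum_Q\nu_n(Q)\Gamma_Q\le(1+\theta_n)G_n(u),\qquad\|f-u\|_{\nu_n}^2\le A\veps^2G_n(u).
\end{equation}
Under (A), each $z$ is within distance $A\veps$ of at most $CA^{2d}$ cubes. Hence \eqref{crude} and \eqref{variational} give
\begin{equation}\label{sum2}
\frac\tau n\sum_QM_Q\le CA^{2d+1}\frac{\tau}{n\veps^d}\int v_u^2\,dz\le CA^{2d+1}\veps^2G_n(u).
\end{equation}
Under (B) the left side is zero. Combining \eqref{masses}, \eqref{sum1} and \eqref{sum2},
\begin{equation}\label{sum3}
\sigma\int|\nabla f|^2d\nu\le\sigma\sum_Q\nu(Q)\Gamma_Q\le\big((1+s_n)(1+\theta_n)+CA^{2d+1}s_n\big)G_n(u).
\end{equation}
This proves \eqref{Ienergy}.

\textbf{Step 4: norms.} Let $R=\|u\|_{\nu_n}+G_n(u)^{1/2}+C_g$, with $C_g$ large in terms of the supremum, the Lipschitz constant and the support of $g$. Let $w=f-g$, and let $\bar w$ be equal on each cell to the value of $w$ at one point of that cell. By \eqref{sum1} and \eqref{sum3},
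\[
\|w-\bar w\|_\nu+\|w-\bar w\|_{\nu_n}+\|w-(u-g)\|_{\nu_n}\le C\sqrt A\,\veps R .
\]
In particular $\|\bar w\|_{\nu_n}\le CR$. Under (A), counting the cubes that meet $\supp g$ gives
\[
\frac\tau n\sum_Q\sup_Qg^2\le C_g^2A^d\frac\tau{n\veps^d}\le C_g^2A^d\veps^2 .
\]
So in both regimes \eqref{masses} and \eqref{sum2} yield
\[
\big|\,\|\bar w\|_\nu^2-\|\bar w\|_{\nu_n}^2\big|\le s_n\|\bar w\|^2_{\nu_n}+2s_n\frac\tau n\sum_Q\big(M_Q+\sup_Qg^2\big)\le Cs_nR^2 .
\]
The left side of \eqref{Inorm} is therefore at most $C(\sqrt A\,\veps+\sqrt{s_n})R$.
\end{proof}

By the Borel--Cantelli lemma, almost surely \eqref{masses}, \eqref{Ienergy} and \eqref{Inorm} hold for all large $n$. We fix such a sample. If $\|u_n\|_{\nu_n}$ and $G_n(u_n)$ are bounded, then \eqref{Inorm}, Lemma \ref{lem:TL} and the density of $\cC$ give
\begin{equation}\label{transfer}
u_n\to u\text{ in }TL^2\quad\Longleftrightarrow\quad I_nu_n\to u\text{ in }L^2(\nu).
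\end{equation}
The same holds along subsequences.

\subsection{$\Gamma$-convergence}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
Assume first (A) or (B).

\textbf{Liminf inequality.} Let $u_n\to u$ in $TL^2$. We may pass to a subsequence along which $G_n(u_n)$ converges to its lower limit, and assume that this is finite. By \eqref{transfer}, $I_nu_n\to u$ in $L^2(\nu)$. Lower semicontinuity of $G_\nu$ and \eqref{Ienergy} give $\sigma G_\nu(u)\le\lim G_n(u_n)$.

\textbf{Limsup inequality.} For $g\in\cC$, take $v=g$ in \eqref{variational}:
\begin{equation}\label{upper}
G_n(g)\le\iint\eta(\zeta)\Big(\frac{g(x+\veps\zeta)-g(x)}\veps\Big)^2d\zeta\,d\nu_n(x)+\frac{\tau}{n\veps^{d+2}}\int g^2\,dz .
\end{equation}
The difference quotient is at most $\operatorname{Lip}(g)|\zeta|$ in absolute value, and for each $\zeta$ it tends to $\nabla g(x)\cdot\zeta$ uniformly in $x$. By (K2) and radial symmetry, the inner integral tends to $\sigma|\nabla g(x)|^2$ uniformly in $x$. The last term tends to zero. So the right side of \eqref{upper} tends to $\sigma\int|\nabla g|^2d\nu$.

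The restrictions of $g$ to the data converge to $g$ in $TL^2$. Definition \eqref{Gnu} and a diagonal argument now give the limsup inequality for every $u$.

\textbf{Compactness.} If $\|u_n\|_{\nu_n}$ and $G_n(u_n)$ are bounded, so are $\|I_nu_n\|_\nu$ and $G_\nu(I_nu_n)$. When the spectrum is discrete, $I_nu_n$ is therefore precompact in $L^2(\nu)$, and \eqref{transfer} applies. This proves (1).

\textbf{Removing the regularization.} In the setting of (2), choose $\tau_n'$ satisfying (A), and let $G_n'$ be the corresponding energies. By \eqref{variational}, $G_n\le G_n'$, which gives the limsup inequality.

Let $u_n\to u$ in $TL^2$. Write $[t]_M$ for the truncation of $t$ to $[-M,M]$. Let $\chi_R:\R^d\to[0,1]$ be $1/R$-Lipschitz, equal to one on $B(0,R)$, and zero outside $B(0,2R)$. By Lemma \ref{lem:TL}(iii), $\tilde u_n=\chi_R[u_n]_M$ converges to $\chi_R[u]_M$ in $TL^2$. Let $v_{u_n}$ be given by \eqref{vu} with $\tau=0$. The function $\tilde v_n=\chi_R[v_{u_n}]_M$ satisfies
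\[
|\tilde v_n(z)-\tilde u_n(x_i)|\le|v_{u_n}(z)-u_n(x_i)|+\frac MR|z-x_i| .
\]
Using it as a competitor in \eqref{variational} for $G_n'$, we obtain
\[
G_n'(\tilde u_n)\le\Big(G_n(u_n)^{1/2}+\frac{M\sqrt{d\sigma}}R\Big)^2+\frac{\tau_n'}{n\veps^{d+2}}M^2|B(0,2R)| .
\]
The last term tends to zero. Apply the liminf inequality for $G_n'$, then let $R\to\infty$, and finally let $M\to\infty$. Lower semicontinuity gives $\sigma G_\nu(u)\le\liminf G_n(u_n)$.
\end{proof}

The rest of this section proves Theorem \ref{thm:main}.

\subsection{Convergence of eigenvalues}\label{sec:eigenvalues}

Write $\Lambda_k^n=\lambda_k^{(n)}/\veps^2$.

\textbf{Step 1: upper bound.} Let $S\subset\cC$ be admissible in \eqref{smoothminmax}. The right side of \eqref{upper} and $\|g\|_{\nu_n}^2$ are quadratic forms on $S$. They converge pointwise to $\sigma\int|\nabla g|^2d\nu$ and $\|g\|_\nu^2$. Since $S$ has finite dimension, the convergence is uniform on its unit sphere. The min-max principle for $\cL_n$ and \eqref{smoothminmax} give $\limsup\Lambda_k^n\le\sigma\lambda_k$.

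\textbf{Step 2: lower bound.} Suppose that $r_n(1+\sqrt{\Lambda_k^n})<1$. Then $\lambda_k^{(n)}<1$, so the first $k$ eigenvectors lie in $L^2(\nu_n)$. On their span, \eqref{Inorm} with $g=0$ gives
\[
\|I_nu\|_\nu\ge\Big(1-r_n\big(1+\sqrt{\Lambda_k^n}\big)\Big)\|u\|_{\nu_n}.
\]
So the image of this span has dimension $k$. By \eqref{minmax} and \eqref{Ienergy},
\begin{equation}\label{onesided}
\sigma\lambda_k\le\frac{(1+r_n)\,\Lambda_k^n}{\big(1-r_n(1+\sqrt{\Lambda_k^n})\big)^2}.
\end{equation}
This applies eventually along any subsequence on which $\Lambda_k^n$ is bounded. Hence $\sigma\lambda_k\le\liminf\Lambda_k^n$, also when $\lambda_k=\infty$. Statement (1) follows.

\subsection{Convergence of resolvents}

The functions $w_n=(I+\veps^{-2}\cL_n)^{-1}h_n$ and $w=(I+\sigma\cL_\nu)^{-1}h$ minimize, respectively,
\[
J_n(u)=G_n(u)+\|u-h_n\|_{\nu_n}^2\qquad\text{and}\qquad J(u)=\sigma G_\nu(u)+\|u-h\|^2_\nu .
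\]
Since $J_n(w_n)\le J_n(0)$, the norms and energies of $w_n$ are bounded. Approximating $h$ by $g\in\cC$ in \eqref{Inorm} shows that $\|I_nw_n-h\|_\nu-\|w_n-h_n\|_{\nu_n}\to0$. Together with \eqref{Ienergy} this gives
\[
J(w)\le J(I_nw_n)\le J_n(w_n)+o(1).
\]
The limsup inequality provides $\tilde w_n\to w$ in $TL^2$ with $J_n(\tilde w_n)\le J(w)+o(1)$. As $J_n$ is quadratic with minimizer $w_n$,
\[
\|\tilde w_n-w_n\|_{\nu_n}^2\le J_n(\tilde w_n)-J_n(w_n)\le o(1).
\]
This proves statement (2).

\subsection{Convergence of eigenvectors and of clusters}

Assume $\lambda_k<\lambda_\infty$, and let $f_j^n=I_nu_j^n$ for $j\le k$. By statement (1), \eqref{Ienergy}, \eqref{Inorm} and polarization,
\[
\langle f_i^n,f_j^n\rangle_\nu\to\delta_{ij},\qquad\limsup_{n\to\infty} G_\nu(f_j^n)\le\lambda_j .
\]
Start from any subsequence. Suppose inductively that along a further subsequence $f_i^n\to u_i$ for all $i<j$, where the $u_i$ are orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_{j-1}$.

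Subtract from $f_j^n$ its components along $u_1,\dots,u_{j-1}$. This changes $f_j^n$ by $o(1)$ in $L^2(\nu)$ and does not increase its energy. Since $\lambda_j<\lambda_\infty$, there is $\gamma>0$ such that the remainder splits as $p_n+q_n$, with $p_n\in\ker(\cL_\nu-\lambda_j)$ and $q_n$ in the spectral subspace of $[\lambda_j+\gamma,\infty)$. Then
\[
\lambda_j+o(1)\ge\lambda_j\big(\|p_n\|_\nu^2+\|q_n\|_\nu^2\big)+\gamma\|q_n\|_\nu^2=\lambda_j+o(1)+\gamma\|q_n\|_\nu^2 ,
\]
so $q_n\to0$. The eigenspace has finite dimension. Hence a subsequence of $f_j^n$ converges to a unit eigenfunction $u_j$ for $\lambda_j$, orthogonal to $u_1,\dots,u_{j-1}$. This completes the induction.

Statement (3) now follows from \eqref{transfer}, and statement (4) from Lemma \ref{lem:clusters}. \qed

\section{Convergence of the spectra of the classical Laplacians}\label{sec:classical}

\begin{proof}[Proof of Theorem \ref{thm:classical}]
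Use the cells of regime (B) from the proof of Proposition \ref{prop:interp}. Their diameters are $o(\veps)$, and almost surely $\nu_n(Q)/\nu(Q)\to1$ uniformly in $Q$.

Since $\nu$ has no atoms, we can divide each cell into parts of equal mass and send these to its sample points. This defines Borel maps $T_n$ on $\supp\nu$ such that, uniformly,
\[
|T_nx-x|=o(\veps),\qquad(T_n)_\sharp\nu=(1+o(1))\nu_n .
\]
By Lemma \ref{lem:TL}(ii), $u_n\to u$ in $TL^2$ if and only if $u_n\circ T_n\to u$ in $L^2(\nu)$.

\textbf{Blow-ups of the sample.} For $x\in\supp\nu$ let
\[
\omega_{n,x}=\frac1{n\veps^m}\sum_{j=1}^n\delta_{(x_j-T_nx)/\veps}.
\]
For large $n$, Ahlfors regularity gives $\omega_{n,x}(B(0,r))\le Cr^m$ for all $x$ and all $r\ge1$. For each fixed $r>0$ it also gives a positive lower bound on $\omega_{n,x}(B(0,r))$, uniform in $x$ and in large $n$. For $F\in C_c(\R^d)$, uniform continuity and the properties of $T_n$ give
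\[
\int F\,d\omega_{n,x}=\veps^{-m}\int F\Big(\frac{y-x}\veps\Big)d\nu(y)+o(1).
\]
By rectifiability, for $\nu$-almost every $x$ there is an $m$-dimensional subspace $P_x$ such that the right side tends to $\rho(x)\int_{P_x}F\,d\cH^m$ for all such $F$ \cite[Theorem 2.83]{AFP}.

This convergence extends to the integrands involving $\eta$ that appear below. Indeed, the discontinuities of $\eta$ lie on countably many spheres, which are null for $\cH^m|_{P_x}$. Also $\sum_{l\geq0}\bm\eta(2^l)2^{l(m+2)}<\infty$ by (K1)--(K2), so $\int_{|\zeta|>R}(1+|\zeta|^2)\eta\,d\omega_{n,x}$ is uniformly small for large $R$.

In particular, $d_n(T_nx)=\int\eta\,d\omega_{n,x}$ stays between two positive constants and tends to $\beta_m\rho(x)$ almost everywhere. For $u\in L^2(\nu_n)$ and $\zeta\in\supp\omega_{n,x}$, put
\[
q_x(\zeta)=\frac{u(T_nx+\veps\zeta)-u(T_nx)}\veps,\qquad e_n(x)=\int q_x^2\,\eta\,d\omega_{n,x}.
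\]
Then $\int e_n\,d\nu=(1+o(1))E_n(u)$, uniformly in $u$.

\textbf{Limsup inequality.} Let $u=g\in\cC$, and let $\Pi_x$ be the orthogonal projection onto $P_x$. The functions $e_n$ are uniformly bounded and tend to $\sigma_m\rho\,|\Pi_x\nabla g|^2$ almost everywhere. Thus
\begin{equation}\label{upperclassical}
\lim_{n\to\infty}E_n(g)=\sigma_m\int|\Pi_x\nabla g|^2\rho\,d\nu\le\sigma_m\int|\nabla g|^2\rho\,d\nu .
\end{equation}
A diagonal argument gives the limsup inequality.

\textbf{Interpolation.} Take $\tilde\eta$ and $\Phi$ as in \eqref{Phi}, with $\tilde\sigma_m:=\int_{\R^m}\tilde{\bm\eta}(|z|)z_1^2dz>0$. Integration by parts and symmetry give $\int_{P_x}\Phi\,d\cH^m=\tilde\sigma_m$ and $\int_{P_x}\nabla\Phi\,d\cH^m=0$. Define
\[
f(x)=\frac{\sum_j\Phi((x_j-x)/\veps)\,u(x_j)}{\sum_j\Phi((x_j-x)/\veps)} .
\]
For large $n$ the denominator is positive near the compact set $\supp\nu$. So $f$ agrees near $\supp\nu$ with an element of $\cC$.

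For $x\in\supp\nu$ let $h=(x-T_nx)/\veps$, which tends to zero uniformly. Put $\Phi_h=\Phi(\cdot-h)$, $S=\int\Phi_h\,d\omega_{n,x}$ and $V=\int\nabla\Phi_h\,d\omega_{n,x}$. Then
\begin{align*}
f(x)-u(T_nx)&=\frac\veps S\int q_x\Phi_h\,d\omega_{n,x},\\
\nabla f(x)&=-\frac1S\int q_x\Big(\nabla\Phi_h-\Phi_h\frac VS\Big)d\omega_{n,x}.
\end{align*}
Here $S$ is uniformly bounded below, $V$ is uniformly bounded, and $\eta$ is bounded below on $\supp\Phi_h$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{classicalpointwise}
|f(x)-u(T_nx)|^2\le C\veps^2e_n(x),\qquad|\nabla f(x)|^2\le B_n(x)e_n(x),
\end{equation}
where
\[
B_n(x)=\frac1{S^2}\max_{|\xi|=1}\int\Big(\xi\cdot\Big(\nabla\Phi_h-\Phi_h\frac VS\Big)\Big)^2\frac{d\omega_{n,x}}\eta\le C .
\]
For almost every $x$ we have $S\to\rho(x)\tilde\sigma_m$ and $V\to0$. Since $(\xi\cdot\nabla\Phi)^2/\eta\le(\xi\cdot\zeta)^2\tilde\eta$, it follows that
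\begin{equation}\label{Bn}
\limsup_{n\to\infty}B_n(x)\le\frac1{\rho(x)\tilde\sigma_m}\qquad\text{for $\nu$-almost every }x.
\end{equation}

\textbf{Compactness.} Let $\|u_n\|_{\nu_n}$ and $E_n(u_n)$ be bounded, and let $f_n$ be the interpolants. By \eqref{classicalpointwise}, $f_n-u_n\circ T_n\to0$ in $L^2(\nu)$, and $\nabla f_n$ is bounded in $L^2(\nu;\R^d)$. If $\nu$ has discrete spectrum, then $f_n$ is precompact in $L^2(\nu)$, and so $u_n$ is precompact in $TL^2$.

\textbf{Liminf inequality.} Let $u_n\to u$ in $TL^2$. Pass to a subsequence along which $E_n(u_n)$ converges to its lower limit, assumed finite, and $\nabla f_n$ converges weakly to some $b$. Then $(u,b)\in\cX$. The space $\cX$ is the same for $\nu$ and for $\rho\nu$.

Fix $\theta>0$ and let $Y_n=\{\rho\,\tilde\sigma_mB_n\le1+\theta\}$. By \eqref{Bn}, $\nu(Y_n)\to1$, so $\mathbf 1_{Y_n}\nabla f_n$ also converges weakly to $b$. By \eqref{GX} and \eqref{classicalpointwise},
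\[
\tilde\sigma_mG_{\rho\nu}(u)\le\tilde\sigma_m\int|b|^2\rho\,d\nu\le\liminf_{n\to\infty}\tilde\sigma_m\int_{Y_n}|\nabla f_n|^2\rho\,d\nu\le(1+\theta)\lim_{n\to\infty} E_n(u_n).
\]
Now let $\theta\to0$ and $\tilde\sigma_m\to\sigma_m$.

\textbf{Eigenvalues, eigenvectors and clusters.} Assume that the spectrum is discrete. Let $(a_n,a)=(1,1)$ in case (1), and $(a_n,a)=(d_n,\beta_m\rho)$ in case (2). The rescaled eigenvalues $\Lambda_j^n$ are those of the form $E_n$ on $L^2(a_n\nu_n)$. Let $\Lambda_j$ be those of $\sigma_mG_{\rho\nu}$ on $L^2(a\nu)$. Since $a_n\circ T_n\to a$ boundedly and almost everywhere, the weighted inner products pass to $TL^2$ limits.

As in Step 1 of Subsection \ref{sec:eigenvalues}, \eqref{upperclassical} gives $\limsup\Lambda_j^n\le\Lambda_j$. By compactness, every subsequence has a further subsequence along which the first $k$ eigenvectors converge to functions $u_1,\dots,u_k$ that are orthonormal in $L^2(a\nu)$.

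By the liminf inequality, the limiting Rayleigh quotient on the span of $u_1,\dots,u_j$ is at most $\liminf\Lambda_j^n$ along this subsequence. The min-max principle then gives $\Lambda_j^n\to\Lambda_j$, and also $\sigma_mG_{\rho\nu}(u_j)\le\Lambda_j$. By induction on $j$, the function $u_j$ minimizes the Rayleigh quotient on the orthogonal complement of $u_1,\dots,u_{j-1}$, so it is an eigenfunction for $\Lambda_j$. Lemma \ref{lem:clusters} gives the convergence of clusters.
\end{proof}

\section{Optimality of the length scale}\label{sec:sharp}

We build a measure with a sequence of thin folded walls of low density. Each wall has so large an area that it offers little resistance in the continuum. Yet at a suitable sample size it contains too few points for the graph to cross it.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
In this proof we denote coordinates by $x=(x^1,\dots,x^d)$.

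\textbf{Step 1: the measure.} Let $\Omega=(0,2)\times(0,1)^{d-1}$ and $H=\{x^1>1\}$. Put $h_j=2^{-j}$ and $t_j=1-2^{-j}$. By hypothesis we can choose $8\le n_1<n_2<\cdots$ such that the numbers $p_j=120\,\veps_{n_j}\log n_j$ satisfy
\begin{equation}\label{choice}
p_j\le h_j,\qquad n_j\,|B(0,1)|\,\veps_{n_j}^d\,(p_j/h_j)^2\le e^{-1}.
\end{equation}
Define
\[
w(a,b)=a-\tfrac12-\tfrac14\cos2\pi b,\qquad w_j(x)=w\Big(\frac{x^1-t_{j-1}}{h_j},\frac{x^2}{p_j}\Big).
\]
The $j$-th wall is $\Omega_j=\Omega\cap\{|w_j|<\frac1{20}\}$. It lies in the slab $t_{j-1}<x^1<t_j$, so the walls are disjoint. Let $\rho=(p_j/h_j)^2$ on $\Omega_j$, and $\rho=1$ on the rest of $\Omega$. Set $\nu=Z^{-1}\rho\,dx$, where $Z=\int_\Omega\rho\in[1,2]$.

\textbf{Step 2: the graph does not cross the walls.} Take $n=n_j$. Since $|\nabla w_j|\le3/p_j$, the function $w_j$ changes by at most $1/(40\log n)$ along an edge. So any path from $\{w_j\le-\frac1{20}\}$ to $\{w_j\ge\frac1{20}\}$ yields a path of $N=\lceil3\log n\rceil$ distinct sample points inside $\Omega_j$. By \eqref{choice}, the expected number of such paths is at most $ne^{-(N-1)}\le en^{-2}$.

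By the Borel--Cantelli lemma, almost surely there is no crossing for all large $j$. Let $u_{n_j}$ be the indicator of the union of the components that meet $\{w_j\ge\frac1{20}\}$. For large $j$ it agrees with $\mathbf 1_H$ at all sample points outside $\{t_{j-1}\le x^1\le1\}$. The $\nu_{n_j}$-mass of this slab tends to zero, by weak convergence and because $\nu(\partial H)=0$. Lemma \ref{lem:TL}(ii) gives $u_{n_j}\to\mathbf 1_H$ in $TL^2$, which is (2).

\textbf{Step 3: a flow through the walls.} Let $\vartheta$ be smooth, with $\vartheta(a)=1$ for $a\le0.4$ and $\vartheta(a)=0$ for $a\ge0.6$. On the set $\{|w|<\frac1{10}\}$ define
\[
\Psi(a,b)=l\pm\tfrac12\vartheta(a)\qquad\text{if }l\in\mathbb Z\text{ and }\pm(b-l)\in[0,\tfrac12].
\]
On this set, $a>0.65$ when $b\in\mathbb Z$, and $a<0.35$ when $b\in\mathbb Z+\frac12$. So the pieces fit together smoothly. Moreover $\partial_b\Psi=0$, and $\Psi-b$ is $1$-periodic in $b$.

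Choose $\chi\in C_c^\infty(-\frac1{10},\frac1{10})$ equal to one on $[-\frac1{20},\frac1{20}]$, and put $\Xi=\chi(w)(\Psi-b)$. This function is smooth on $\R^2$, periodic in $b$, and zero unless $0.15<a<0.85$. It satisfies $\partial_b\Xi=-1$ where $|w|<\frac1{20}$. Set
\[
\psi(x)=x^2+\sum_{j\geq1}p_j\,\Xi\Big(\frac{x^1-t_{j-1}}{h_j},\frac{x^2}{p_j}\Big),\qquad \mathbf J=(\partial_2\psi,-\partial_1\psi,0,\dots,0).
\]
The summands have disjoint supports and uniformly bounded gradients. Hence $\psi$ is Lipschitz, and $\mathbf J$ is bounded and divergence free. On $H$ we have $\mathbf J=(1,0,\dots,0)$. On $\Omega_j$ we have $\partial_2\psi=0$ and $|\partial_1\psi|\le Cp_j/h_j$. Therefore
\begin{equation}\label{flux}
|\mathbf J|^2\le C\rho\qquad\text{almost everywhere in }\Omega .
\end{equation}

\textbf{Step 4: the energy of $\mathbf 1_H$.} For $\varphi\in C_c^\infty(\Omega)$ and $g\in\cC$, \eqref{flux} gives
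\[
\Big|\int g\,\mathbf J\cdot\nabla\varphi\,dx\Big|=\Big|\int\varphi\,\mathbf J\cdot\nabla g\,dx\Big|\le C\|\varphi\|_{L^2(dx)}\|\nabla g\|_\nu .
\]
Again by \eqref{flux}, the left side is continuous in $g\in L^2(\nu)$. If $G_\nu(\mathbf 1_H)$ were finite, we could let $g\to\mathbf 1_H$ with $\|\nabla g\|_\nu$ bounded, and obtain
\[
\Big|\int_{\partial H}\varphi\,d\cH^{d-1}\Big|=\Big|\int_H\partial_1\varphi\,dx\Big|\le C'\|\varphi\|_{L^2(dx)}\qquad\text{for all }\varphi\in C_c^\infty(\Omega).
\]
This fails for functions $\varphi$ that concentrate near $\partial H$, which proves (1).

Finally, the functions $u_{n_j}$ have zero energy for any weights carried by edges of length at most $\veps_{n_j}$. So the liminf inequality fails at $\mathbf 1_H$.
\end{proof}

\end{document}
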